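# Full Expressivity in Sublinear Dimension: Tight Bounds for the ReAlE Knowledge Hypergraph Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding model for knowledge hypergraphs is fully expressive if it can separate any set of true tuples from the false ones. Fatemi, Taslakian, Vazquez, and Poole prove that their model ReAlE does so in dimension $\alpha\lambda$, where $\lambda$ is the number of true tuples and $\alpha$ is the maximum arity. We show that, for every fixed $\alpha\ge2$, the same model needs only dimension $O(\lambda^{\alpha/(\alpha+1)}/\log\lambda)$, and that it achieves a larger separation margin there. This dimension is optimal among models whose margin is at least $2^{-\lambda}$. When the number of relations is bounded, the optimal dimension is $\Theta(\lambda^{1-1/\alpha}/\log\lambda)$, with no condition on the margin. Both results are cases of one formula that covers every window size and every number of relations. The proof also shows that a Boolean matrix with $m$ ones is a sum of $O(\sqrt m/\log m)$ blocky matrices, which removes a factor of $\log\log m$ from a 2026 bound.

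## 1. Introduction

A *knowledge hypergraph* records facts as tuples, such as $teaches(ana, logic, fall)$, in which a relation may join any number of entities. Embedding models score such tuples using vectors attached to the entities and relations. A basic question about such a model is how long the vectors must be before it can fit every ground truth of a given size.

Fatemi et al. (2021, Theorem 1) give a sufficient length for ReAlE. This model cuts an embedding of dimension $d$ into $n_w$ *windows* of size $w$ and averages one sigmoid per window. Their proof reserves a window of size $\alpha$ for each of the $\lambda$ true tuples, so that $n_w=\lambda$ and $d=\alpha\lambda$.

In that construction, almost every entity is idle in almost every window. We let a single window recognize many unrelated tuples, and we determine how many. For knowledge graphs ($\alpha=2$), the dimension falls from $2\lambda$ to order $\lambda^{2/3}/\log\lambda$. With a bounded number of relations, it falls to order $\sqrt\lambda/\log\lambda$.

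This paper makes three contributions.

1. An *expressivity theorem* for every window size and number of relations, with $d=O(\lambda^{\alpha/(\alpha+1)}/\log\lambda)$ at $w=1$. A simpler version gives $d\le6\lambda^{\alpha/(\alpha+1)}$ for all arities at once.
2. *Matching lower bounds.* The bound on the number of windows is unconditional. The bound on the dimension for a growing number of relations assumes that the margin is not smaller than $2^{-\lambda}$.
3. Two *consequences*: a logarithmic separation between ReAlE and multilinear models such as HypE, and the optimal bound for partitioning a sparse Boolean matrix into blocky matrices.

## 2. Related Work

The work closest to ours falls into four groups.

**Bounds in the number of true tuples.** SimplE is fully expressive on knowledge graphs in dimension $\min(|\mathcal E||\mathcal R|,\lambda+1)$, where $\mathcal E$ and $\mathcal R$ are the sets of entities and relations (Kazemi & Poole, 2018). For higher arity, the published bounds are $\alpha\lambda$ for HypE (Fatemi et al., 2020) and ReAlE (Fatemi et al., 2021), and $\lambda$ for RAM, which uses $\alpha$ vectors per entity (Liu et al., 2021). We know of no earlier bound for ReAlE that is sublinear in $\lambda$, and of no earlier lower bound.

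**Bounds in other parameters.** Abboud et al. (2020) state the bound $|\mathcal E|^{\alpha-1}|\mathcal R|$ for BoxE. Setting $\lambda=|\mathcal E|^\alpha|\mathcal R|$ in our Theorem 1 gives a bound for ReAlE that is smaller by at least a logarithmic factor. Badreddine et al. (2026) study knowledge graph models with a linear output layer. They give sign-rank lower bounds, and show that dimension $2c+1$ suffices if each query has at most $c$ answers and may be encoded by an arbitrary vector. In the worst case, $c$ is as large as $\lambda$.

**Blocky matrices.** A Boolean matrix is *blocky* if its ones form rectangles with pairwise disjoint row sets and pairwise disjoint column sets. An $N\times N$ Boolean matrix decomposes into $O(N/\log N)$ blocky matrices, and this is optimal (Pudlák & Rödl, 1994; Avraham & Yehudayoff, 2024). For a matrix with $m$ ones, Hambardzumyan et al. (2026, Theorem 7.6) obtain $O(\sqrt m\log\log m/\log m)$. We take two ideas from these papers: small complete blocks save a logarithm, and removing large easy pieces leaves a dense remainder.

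**Capacity of neural networks.** Isolating points between two parallel threshold units is due to Baum (1988). Our lower bounds count sign patterns with the theorem of Warren (1968), as Alon et al. (1985) do for sign rank. That paper also encodes matrix rows by univariate polynomials. We handle sigmoids with the exponential substitution of Bartlett & Williamson (1996), and with region-by-region counting in the manner of Bartlett et al. (1998).

**Present work.** The lower bounds apply established methods, and the main new argument is the upper bound. It needs a structure lemma that holds for every arity and window size (Lemma 1.5). It also needs a choice of scale that loses no $\log\log$ factor (Lemma 1.6), and a realization in which an entity has the same vector in every position (Lemmas 1.2 and 1.3).

## 3. Definition and Notation

Let $\mathcal E$ and $\mathcal R$ be finite, and let every relation $r$ have arity $|r|\le\alpha$, where $\alpha\ge2$. A *tuple* is an expression $t=r(x_1,\dots,x_{|r|})$ with $x_i\in\mathcal E$; entities may repeat. A *ground truth* is a set $\tau$ of tuples, called true. All other tuples are false.

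A ReAlE model has dimension $d=w\,n_w$. In window $j$, each entity $x$ has a vector $\mathbf x^j\in[0,1]^w$. Each relation $r$ has a bias $b_r^j\in\mathbb R$ and vectors $\mathbf r_1^j,\dots,\mathbf r^j_{|r|}\in\mathbb R^w$. The score of $t$ is

$$
\phi(t)=\frac1{n_w}\sum_{j=0}^{n_w-1}\sigma(z_j(t)),\qquad z_j(t)=b_r^j+\sum_{i=1}^{|r|}\langle\mathbf r_i^j,\mathbf x_i^j\rangle. \tag{1}
$$

As in the theorem we improve, $\sigma(z)=1/(1+e^{-z})$.

A model *separates $\tau$ with margin* $\gamma>0$ if, for some threshold $\vartheta$, all true tuples score at least $\vartheta+\gamma/2$ and all false tuples score at most $\vartheta-\gamma/2$. It *separates* $\tau$ if it does so with some positive margin.

Throughout, $\lambda\ge2$ and $\rho\ge1$ are integers that bound the numbers of true tuples and relations. We define the *critical window size* $w^*$ and the target number of windows $\Psi$ by

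$$
w^*=\min\bigl(\rho,\lambda^{1/(\alpha+1)}\bigr)^{1/\alpha},\qquad
\Psi=\frac{\lambda^{1-1/\alpha}}{\log\lambda}\,\max\Bigl(1,\frac{w^*}{w}\Bigr). \tag{2}
$$

Logarithms are to base 2. Constants in $O$, $\Omega$, and $\Theta$ depend only on $\alpha$, except when we explicitly treat $\rho$ as bounded. We write $\mathbf v[0]$ for the first coordinate of $\mathbf v$, and $\mathbf e=(1,0,\dots,0)$.

## 4. Proposed Method

We begin with a simple construction, explain where it falls short, and then refine it.

Call a set $F$ of tuples a *slab* if the input $z$ of some window of size $w$ satisfies $|z(t)|<1$ on $F$ and $|z(t)|>1$ on all other tuples. Two windows can approximate the indicator of a slab, up to an additive constant. Our task is therefore to partition $\tau$ into few slabs.

Suppose that the tuples in $F$ have different first entities. Give each entity two numbers: an identifier, and a *pointer* that encodes the tuple of $F$ in which it comes first. A window can compute the code of its input tuple from the identifiers and subtract the pointer of the first entity. The result is zero exactly on $F$. Any other position, or the relation itself, can hold the pointers instead. Among $m$ tuples, one of these $\alpha+1$ coordinates takes at least $m^{1/(\alpha+1)}$ values, so there is a slab of that size.

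This construction has two inefficiencies. First, it ignores the window size. Polynomial interpolation lets each relation hold $w$ pointers, one for each of $w$ entities, or the other way around. We call a set of tuples that can be stored in this way a *seed*. Second, each pointer names only one tuple. If a class of entities shares an identifier, one pointer names several tuples. We call a seed enlarged in this way a *bundle*.

The main step shows that a set of tuples without very large seeds must be dense enough for its seeds to grow into large bundles. Algorithm 1 summarizes the construction.

> **Algorithm 1: Constructing a ReAlE model**
>
> **Input:** a ground truth $\tau$ and a window size $w$.
>
> Set $T=\tau$. While $T$ is nonempty:
> 1. Restrict to a constant fraction of $T$ that lies in a product set (Lemma 1.3).
> 2. Find a large bundle in this fraction (Lemma 1.6).
> 3. Add two windows that recognize the bundle (Lemmas 1.1–1.3).
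> 4. Remove the bundle from $T$.

This is an existence argument. It may use large weights, and we make no claim about what gradient descent finds.

## 5. Theoretical Analysis

This section states the upper bounds, the lower bounds, and their consequences. The proofs are in Appendix A.

### 5.1. Full Expressivity

**Theorem 1 (Expressivity).** *For every $w\ge1$ and every ground truth with at most $\lambda$ true tuples over at most $\rho$ relations, there is a ReAlE model with window size $w$ and $n_w=O(\Psi)$ that separates it with margin $1/(2n_w)$. Moreover, $n_w\le2\lambda$. In particular, $w=1$ gives*

$$
d=O\!\left(\frac{\min\bigl(\lambda^{\alpha/(\alpha+1)},\ \rho^{1/\alpha}\lambda^{1-1/\alpha}\bigr)}{\log\lambda}\right).
$$

The construction of Fatemi et al. (2021) has margin of order $1/\lambda$, so Theorem 1 improves the margin as well as the dimension. Its hidden constant grows with $\alpha$. The pointer construction alone gives an absolute constant.

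**Theorem 2 (Explicit Bound).** *Every ground truth with at most $\lambda$ true tuples is separated by a ReAlE model with $w=2$ and $d\le4(1+1/\alpha)\lambda^{\alpha/(\alpha+1)}$.*

### 5.2. Optimality

The first lower bound applies however large the windows are.

**Theorem 3 (Number of Windows).** *There is a ground truth with one relation and at most $\lambda$ true tuples for which every separating ReAlE model has $n_w=\Omega(\lambda^{1-1/\alpha}/\log\lambda)$.*

The second applies to the dimension. It depends on the margin only through a double logarithm, and it places no restriction on the weights.

**Theorem 4 (Dimension).** *For every $0<\gamma\le1$, there is a ground truth with at most $\rho$ relations and at most $\lambda$ true tuples for which every ReAlE model that separates it with margin $\gamma$ has*

$$
d=\Omega\!\left(\frac{w^*\lambda^{1-1/\alpha}}{\log\lambda+\log\log(4/\gamma)}\right).
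$$

Since $n_w=d/w$, Theorems 3 and 4 match the two branches of the maximum in (2). Together with Theorem 1, they give the following.

**Corollary 1 (Optimal Size).** *Let $2^{-\lambda}\le\gamma\le1/(4\lambda)$. For every $w$ and $\rho$, the worst-case size needed for separation with margin $\gamma$ is*

$$
n_w=\Theta(\Psi),\qquad d=\Theta\!\left(\max(w,w^*)\,\frac{\lambda^{1-1/\alpha}}{\log\lambda}\right).
$$

*If $w\ge w^*$, or if $\rho$ is bounded, the same holds with no margin requirement.*

Thus all window sizes up to $w^*$ need the same dimension, up to a constant factor. Beyond $w^*$, the dimension grows in proportion to $w$.

### 5.3. Comparison with HypE

Call a model *multilinear* if its score has the form $\sum_{k=0}^{d-1}\mathbf r[k]\prod_{i}\mathbf f(x_i,i)[k]$, where $\mathbf f(x,i)\in\mathbb R^d$ depends only on the entity and its position. This class contains m-CP, HSimplE, and HypE (Fatemi et al., 2020). The standard sign-rank count shows that none of these models can attain the bound of Theorem 1.

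**Theorem 5 (Multilinear Models).** *There is a ground truth with at most $\rho$ relations and at most $\lambda$ true tuples for which every separating multilinear model has $d=\Omega(w^*\lambda^{1-1/\alpha})$.*

Their worst-case dimension therefore exceeds that of ReAlE by a factor of $\Omega(\log\lambda)$.

### 5.4. Sparse Boolean Matrices

For one binary relation, bundles are blocky matrices. This gives the following improvement of Hambardzumyan et al. (2026, Theorem 7.6).

**Corollary 2 (Blocky Partition).** *Every Boolean matrix with $m\ge2$ ones is a sum of $O(\sqrt m/\log m)$ blocky matrices.*

The order is optimal, by the lower bound for square matrices recalled in Section 2.

## 6. Conclusion

We have reduced the dimension at which ReAlE is known to be fully expressive from $\alpha\lambda$ to $O(\lambda^{\alpha/(\alpha+1)}/\log\lambda)$, and determined how it depends on the window size and the number of relations. Two questions remain open. We have not optimized the dependence of the constants on $\alpha$. Also, when $w^*/w$ is unbounded, we do not rule out smaller models whose margin is below $2^{-\lambda}$.

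## A. Theoretical Analysis

Section A.1 proves Theorem 1 and Corollary 2, and Section A.2 proves Theorem 2. Sections A.3 and A.4 prove the lower bounds. The only external result used in these proofs is Warren's theorem, stated in Section A.3.

### A.1. Full Expressivity of ReAlE

**Theorem 1 (restated).** *For every $w$, every ground truth with at most $\lambda$ true tuples over at most $\rho$ relations is separated with margin $1/(2n_w)$ by a model with window size $w$, $n_w=O(\Psi)$, and $n_w\le2\lambda$.*

The theorem follows from six lemmas. The first three turn bundles into windows, and the last three find large bundles.

We may ignore the constraint $\mathbf x\in[0,1]^w$. Indeed, one common translation and positive rescaling moves all entity vectors into the cube, and the relation vectors and biases can undo this change.

**Lemma 1.1.** *If $\tau$ is a union of $s\ge1$ slabs, then a model with $n_w=2s$ separates $\tau$ with margin $1/(2n_w)$.*

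**Proof:** For a slab with window input $z$, use two windows with inputs $\mu(1+z)$ and $\mu(1-z)$. As $\mu\to\infty$, the sum of their sigmoids tends to 2 on the slab and to 1 elsewhere. Hence $\phi(t)$ tends to $1/2$ if $t$ is false, and to at least $1/2+1/n_w$ if $t$ is true. There are finitely many tuples, so for large $\mu$ all scores are within $1/(4n_w)$ of their limits. Take $\vartheta=1/2+1/(2n_w)$. □

We now define seeds and bundles precisely. A *grid* is a finite product $\Gamma=R\times V_1\times\dots\times V_\alpha$ with $|R|\le\rho$ and pairwise disjoint sets $V_i$. For a point $t=(r,v_1,\dots,v_\alpha)$, let $t[q\leftarrow y]$ be the point obtained by replacing $v_q$ with $y$.

For $1\le p\le\alpha$, a set $F\subseteq\Gamma$ is a *$p$-seed* if its points have distinct pairs $(r,v_p)$ and at least one of the following holds:

- (a) each $r\in R$ occurs in at most $w$ points of $F$;
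- (b) each $v\in V_p$ occurs in at most $w$ points of $F$.

A *seed* is a $p$-seed for some $p$. Given a $p$-seed $F$, a position $q\ne p$, a partition of $V_q$ into classes, and a class $C_t$ for each $t\in F$, the set

$$
\{\,t[q\leftarrow y] : t\in F,\ y\in C_t\,\}
$$

is a *bundle*. It has $\sum_{t\in F}|C_t|$ points. Single points and subsets of seeds are seeds. Every seed is a bundle, by taking singleton classes. Seeds and bundles remain so when $w$ is increased.

**Lemma 1.2.** *Every bundle in $\Gamma$ is the zero set of a function on $\Gamma$ of the form*

$$
\zeta(r,v_1,\dots,v_\alpha)=\beta_r+\sum_{i=1}^\alpha\langle\mathbf a_{r,i},\mathbf u(v_i)\rangle,\qquad \mathbf a_{r,i},\mathbf u(v)\in\mathbb R^w.
$$

**Proof:** For each $i\notin\{p,q\}$, label the elements $v\in V_i$ by distinct nonnegative integers $\eta(v)$. Label the classes of $V_q$ in the same way, and let $\eta(v)$ be the label of the class of $v\in V_q$. Take an integer $B\ge2$ larger than all labels, and set $H=\sum_{i\ne p}B^i\eta(v_i)$.

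For $t\in F$, let $H_t$ be the common value of $H$ on the points $t[q\leftarrow y]$ with $y\in C_t$. Base-$B$ expansions are unique. So a point lies in the bundle exactly when it shares its pair $(r,v_p)$ with some $t\in F$ and satisfies $H=H_t$.

The positions $i\ne p$ produce $H$ if we set $\mathbf a_{r,i}=B^i\mathbf e$ and $\mathbf u(v)=\eta(v)\mathbf e$. It remains to find a function

$$
Z(r,v)=\beta_r+\langle\mathbf a_{r,p},\mathbf u(v)\rangle\quad\text{on }R\times V_p
$$

that equals $-H_t$ at the pair of each $t\in F$ and satisfies $|Z|>\max H$ at all other pairs. Then $\zeta=Z+H$ works.

Suppose that values are prescribed on a set $A$ of at most $w$ positive numbers. Let $I$ be a polynomial of degree less than $w$ that takes these values, and put

$$
P(\xi)=I(\xi)+\mu\,\xi^{\,w-|A|}\prod_{a\in A}(\xi-a). \tag{3}
$$

Then $P$ takes the prescribed values, and its coefficient of $\xi^w$ is $\mu$. For each positive $\xi\notin A$, we have $|P(\xi)|\to\infty$ as $\mu\to\infty$.

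In case (a), give the elements $v\in V_p$ distinct positive numbers $\xi_v$. For each $r$, at most $w$ values of $Z(r,\cdot)$ are prescribed. Let $P_r$ be the corresponding polynomial (3), and set $Z(r,v)=P_r(\xi_v)$. This has the required form, with $\mathbf u(v)=(\xi_v,\dots,\xi_v^w)$ and with $\beta_r$ the constant coefficient of $P_r$.

In case (b), give the relations distinct positive numbers $\xi_r$, and likewise set $Z(r,v)=P_v(\xi_r)$, using the same $\mu$ for all $v$. This has the required form, with $\beta_r=\mu\xi_r^w$, with $\mathbf a_{r,p}=(1,\xi_r,\dots,\xi_r^{w-1})$, and with $\mathbf u(v)$ listing the lower coefficients of $P_v$.

In both cases, a large enough $\mu$ gives $|Z|>\max H$ at all other pairs. □

The next lemma passes from grids to actual tuples, where an entity may occur in any position and more than once. Its first step is the random coloring argument of Erdős & Kleitman (1968).

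**Lemma 1.3.** *For every nonempty set $T$ of tuples, there is a grid $\Gamma$, identified with a set of tuples, such that $|T\cap\Gamma|=\Omega(|T|)$ and every bundle in $\Gamma$ is a slab.*

**Proof:** The *shape* of a tuple consists of its arity and the partition of its positions into groups that hold equal entities. There are $O(1)$ shapes, so one shape accounts for $\Omega(|T|)$ tuples of $T$. Let it have arity $n$ and $k$ groups. Let $p_1,\dots,p_k$ be the first positions of the groups, and let $\ell(p)$ be the first position of the group containing $p$.

Give each entity $x$ an independent uniform color $\chi(x)\in\{1,\dots,\alpha\}$. A tuple of the chosen shape satisfies $\chi(x_{p_i})=i$ for all $i\le k$ with probability $\alpha^{-k}$. Fix a coloring for which $\Omega(|T|)$ tuples of $T$ have this shape and these colors.

Let $R$ be the set of relations of arity $n$. Let $V_i$ be color class $i$ for $i\le k$, and a dummy singleton for $i>k$. The points of this grid $\Gamma$ correspond bijectively to all tuples with the chosen shape and colors.

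Take a bundle in $\Gamma$ and its function $\zeta$ from Lemma 1.2. Absorb the dummy terms into $\beta_r$, and define $\mathbf u$ arbitrarily on the remaining entities. Rescale so that $|\zeta|\ge2$ off the bundle. After a small perturbation of the parameters, the following hold:

- $|\zeta|<1$ on the bundle, and $|\zeta|>1$ on the rest of $\Gamma$;
- every $\mathbf a_{r,i}[0]$ is nonzero;
- the numbers $\mathbf u(x)[0]$ are distinct.

We first exclude wrong colors. Embed each entity as $\mathbf x=\chi(x)\mathbf e+\varepsilon^{\chi(x)}\mathbf u(x)$. For any tuple $t=r(x_1,\dots,x_n)$ with $r\in R$, set

$$
z'(t)=\beta_r+\sum_{i=1}^k\varepsilon^{-i}\langle\mathbf a_{r,i},\,\mathbf x_{p_i}-i\,\mathbf e\rangle .
$$

If $\chi(x_{p_i})=i$, the $i$th term equals $\langle\mathbf a_{r,i},\mathbf u(x_{p_i})\rangle$. In particular, $z'=\zeta$ on $\Gamma$. If $\chi(x_{p_i})\ne i$, then $\varepsilon^i$ times the $i$th term tends to $(\chi(x_{p_i})-i)\,\mathbf a_{r,i}[0]\ne0$ as $\varepsilon\to0$. So if some $x_{p_i}$ has the wrong color, the largest such $i$ dominates and $|z'(t)|\to\infty$. Fix $\varepsilon>0$ so small that $|z'|>1$ on all these tuples and the numbers $\mathbf x[0]$ are distinct.

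We next exclude wrong shapes. Set

$$
z(t)=z'(t)+\sum_{p=1}^n\mu^p\bigl(\mathbf x_p[0]-\mathbf x_{\ell(p)}[0]\bigr).
$$

If $x_p\ne x_{\ell(p)}$ for some $p$, then $z(t)$ is a nonconstant polynomial in $\mu$. Fix $\mu$ so large that $|z|>1$ on all these tuples. Every other tuple with $r\in R$ has $z=z'$, and it either lies in $\Gamma$ or has a wrong color at some $p_i$.

Finally, give each relation outside $R$ zero vectors and bias 2. The function $z$ has the form of a window input in (1). It satisfies $|z|<1$ on the bundle and $|z|>1$ on every other tuple. □

For $S\subseteq\Gamma$ and $t\in S$, write $L_q(t)=\{y\in V_q: t[q\leftarrow y]\in S\}$. A seed can be enlarged when these sets are dense in a common set.

**Lemma 1.4.** *Let $F\subseteq S$ be a nonempty $p$-seed, let $q\ne p$, and let $0<\delta\le1$ and $N\ge1$. Suppose that $Y\subseteq V_q$ satisfies $|Y|\le N$ and $|L_q(t)\cap Y|\ge\delta N$ for all $t\in F$. Then $S$ contains a bundle with at least $|F|\log N/(12\log(2/\delta))$ points.*

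**Proof:** Put $B=2/\delta\ge2$ and $s=\lfloor\log N/(3\log B)\rfloor$. If $s=0$, then $F$ itself is large enough. Otherwise let $J=\lceil B^s\rceil$. Since $2s\le B^s$ and $B^{3s}\le N$,

$$
Js\le2sB^s\le B^{2s}\le N/B=\delta N/2 .
$$

Draw $Js$ elements of $Y$ uniformly without replacement, and cut the sequence into $J$ consecutive classes of size $s$. Fix $t\in F$. Whatever has been drawn before, the next element lies in $L_q(t)$ with probability at least $(\delta N-Js)/N\ge1/B$. So, given the earlier classes, each class is contained in $L_q(t)$ with probability at least $B^{-s}$. The probability that no class is contained in $L_q(t)$ is at most $(1-B^{-s})^J\le1/e<1/2$.

Hence, for some outcome, at least half of the points $t\in F$ have a class $C_t\subseteq L_q(t)$. Complete the classes to a partition of $V_q$ with singletons. These points and their classes define a bundle in $S$ with at least $s|F|/2$ points. Finally, $s\ge\log N/(6\log B)$. □

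The next lemma finds such dense sets whenever there is no large seed. For real $N>0$, define

$$
f(N)=N^\alpha+\min(\rho,N/w)\,(N/w)^\alpha .
$$

**Lemma 1.5.** *There is a constant $\kappa=\kappa(\alpha)\ge1$ with the following property. Suppose that every seed contained in $S\subseteq\Gamma$ has at most $N$ points. Then:*

1. *$|S|\le\kappa f(N)$.*
2. *For each $q$, there are sets $Y_q,Y_q'\subseteq V_q$ with $|Y_q|\le N$ and $|Y'_q|\le N/w$ such that, for every $0<\delta\le1$, all but at most $\kappa\sqrt\delta\,f(N)$ points $t\in S$ satisfy*

$$
|L_q(t)\cap Y_q|\ge\delta N\quad\text{or}\quad|L_q(t)\cap Y'_q|\ge\delta N/w. \tag{4}
$$

**Proof:** Let $G_p$ be the bipartite graph whose edges are the pairs $(r,v_p)$ of points of $S$, and let $\deg_p$ denote degree in $G_p$. Choose $\min(w,\deg_p r)$ edges at each $r$, and one point of $S$ for each chosen edge. This gives a seed. The same can be done from the side of $V_p$. Therefore

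$$
\sum_{r\in R}\min(w,\deg_p r)\le N,\qquad\sum_{v\in V_p}\min(w,\deg_p v)\le N. \tag{5}
$$

Call a vertex of $G_p$ *heavy* if its degree exceeds $w$. Call an edge *light* if at least one of its endpoints is not heavy. By (5), each side of $G_p$ has at most $N$ non-isolated vertices and at most $N/w$ heavy vertices, and $G_p$ has at most $2N$ light edges. Let $Y_q$ be the set of non-isolated vertices in $V_q$, and let $Y'_q$ be the set of heavy ones.

Let $\ell_r$ be the total number of light edges at $r$ in $G_1,\dots,G_\alpha$. Then $\sum_r\ell_r\le2\alpha N$, and $\deg_p r\le\ell_r+N/w$ for every $p$. Let $R'$ be the set of relations that are heavy in some $G_p$ and have $\ell_r<N/w$. We have $|R'|\le\alpha\min(\rho,N/w)$ and

$$
\deg_p r\le 2N/w\quad(r\in R'),\qquad \deg_p r\le2\ell_r\quad(r\notin R').
$$

The second bound holds because a relation outside $R'$ either has only light edges or has $\ell_r\ge N/w$.

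Fix $q$. A *line* is a maximal nonempty set of points of $S$ that agree outside position $q$. The lines partition $S$. Since $\alpha\ge2$, the number of lines with relation outside $R'$ is at most

$$
\sum_r(2\ell_r)^{\alpha-1}\le(4\alpha N)^{\alpha-1}=:\Lambda_1 .
$$

The number of lines with relation in $R'$ is at most

$$
\alpha\min(\rho,N/w)(2N/w)^{\alpha-1}=:\Lambda_2 .
$$

Both $N\Lambda_1$ and $(N/w)\Lambda_2$ are $O(f(N))$. The first claim follows from $|S|\le N\Lambda_1+(2N/w)\Lambda_2$.

Now suppose that $t$ violates (4). Its line then has fewer than $\delta N$ points, and fewer than $\delta N/w$ of them have $v_q\in Y_q'$. We count such points $t$ in three groups.

- If $r\notin R'$, there are at most $\delta N\Lambda_1=O(\delta f(N))$ of them.
- If $r\in R'$ and $v_q\in Y'_q$, there are at most $\delta(N/w)\Lambda_2=O(\delta f(N))$ of them.
- If $r\in R'$ and $v_q\notin Y_q'$, we have two bounds. Counting by lines gives at most $\delta N\Lambda_2=O(\delta w f(N))$. Counting by the edge $(r,v_q)$, which is light, gives at most $2N(2N/w)^{\alpha-1}=O(f(N)/w)$. The smaller bound is at most their geometric mean, which is $O(\sqrt\delta f(N))$.

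Since $\delta\le\sqrt\delta$, the second claim follows. □

For real $m>0$, define

$$
K(m)=\min\Bigl(m^{1/\alpha},\ w\max\bigl((m/\rho)^{1/\alpha},\,m^{1/(\alpha+1)}\bigr)\Bigr).
$$

All exponents here lie in $(0,1/2]$. Hence $K(m)$ is increasing and $K(m)/\sqrt m$ is nonincreasing. Comparing with (2) gives $\Psi=\lambda/(K(\lambda)\log\lambda)$.

**Lemma 1.6.** *Every set $S\subseteq\Gamma$ with $m\ge1$ points contains a bundle with $\Omega(K(m)\log2m)$ points.*

**Proof:** Since $K(m)\le\sqrt m$, a single point suffices when $m$ is bounded in terms of $\alpha$. So assume that $m$ is large. Put $g=\min(\rho,m^{1/(\alpha+1)})$ and $n=(m/g)^{1/\alpha}$. Then

$$
n\ge m^{1/(\alpha+1)},\qquad\min(\rho,n)=g,\qquad K(m)=n\min(w,g^{1/\alpha}).
$$

Replacing $w$ with $\min(w,\lfloor g^{1/\alpha}\rfloor)$ lowers $K(m)$ by a factor of at most 2. We may therefore assume that $K:=K(m)=wn\le m^{1/\alpha}$. For every $u>0$, we then have

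$$
f(uK)\le u^\alpha m+\min(\rho,un)\,u^\alpha n^\alpha\le2u^\alpha\max(1,u)\,m. \tag{6}
$$

*Choosing a scale.* Partition $S$ into seeds by repeatedly removing a largest seed from what remains. The sizes of these seeds do not increase. For $i\ge0$, let $N_i=2^iK/(4\kappa)$, and let $S_i$ be the union of the removed seeds that have at most $N_i$ points. The set $S_i$ is what remains at some stage of the process, so every seed contained in $S_i$ has at most $N_i$ points.

Lemma 1.5 and (6) give $|S_0|\le\kappa f(N_0)\le m/2$. Also $S_i=S$ for large $i$, and $\sum_{i\ge1}2^{-i-1}=1/2$. Hence there is an $i\ge1$ with

$$
|S_i\setminus S_{i-1}|\ge2^{-i-1}m. \tag{7}
$$

*Choosing a seed.* Define $\delta$ by $\sqrt\delta=2^{-i(\alpha+2)}/(16\kappa)$, so that $\log(2/\delta)=O(i)$. Apply Lemma 1.5 to $S_i$ with $N=N_i$. Call a point of $S_i$ *rich* if it satisfies (4) for both $q=1$ and $q=2$. By (6), the number of points of $S_i$ that are not rich is at most

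$$
2\kappa\sqrt\delta\,f(N_i)\le2\kappa\sqrt\delta\cdot2^{i(\alpha+1)+1}m=2^{-i-2}m .
$$

By (7), at least half of $S_i\setminus S_{i-1}$ is rich. This set is a disjoint union of seeds with more than $N_i/2$ points each. So one of them, say a $p$-seed, has at least $N_i/4$ rich points.

Choose $q\in\{1,2\}$ with $q\ne p$. At least $N_i/8$ of these rich points satisfy the same alternative in (4) for this $q$. They form a $p$-seed $F$.

*Enlarging the seed.* Apply Lemma 1.4 to $F\subseteq S_i$, with $(Y,N)$ equal to $(Y_q,N_i)$ or $(Y'_q,N_i/w)$ according to that alternative. In both cases $N\ge n/(4\kappa)\ge m^{1/(\alpha+1)}/(4\kappa)$. As $m$ is large, $N\ge1$ and $\log N=\Omega(\log2m)$. The resulting bundle has at least

$$
\frac{N_i}{8}\cdot\frac{\log N}{12\log(2/\delta)}=\Omega\Bigl(\frac{2^i}{i}\,K\log2m\Bigr)=\Omega(K\log2m)
$$

points. □

**Proof of Theorem 1:** The empty set is a slab, by taking $z\equiv2$. So two windows suffice if $\tau$ is empty.

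Otherwise, consider any set of $m\ge1$ tuples. Lemma 1.3 places $m'=\Omega(m)$ of them in a grid, where $1\le m'\le m$. We have $K(m')\ge\sqrt{m'/m}\,K(m)$ and $\log2m'=\Omega(\log2m)$. By Lemmas 1.6 and 1.3, the set therefore contains a slab with at least $D(m):=cK(m)\log2m$ tuples, where $c=c(\alpha)>0$.

Remove such slabs from $\tau$ until nothing remains, and let $s\le\lambda$ be their number. Number the tuples $|\tau|,|\tau|-1,\dots,1$ in order of removal, and give tuple number $m$ the weight $1/D(m)$. Since $D$ is increasing, each slab has total weight at least 1. Hence

$$
s\le\sum_{m=1}^\lambda\frac1{D(m)}\le\frac{\sqrt\lambda}{cK(\lambda)}\sum_{m=1}^\lambda\frac1{\sqrt m\,\log2m}=O\Bigl(\frac{\lambda}{K(\lambda)\log\lambda}\Bigr)=O(\Psi). \tag{8}
$$

The second inequality uses that $K(m)/\sqrt m$ is nonincreasing. The last sum is $O(\sqrt\lambda/\log\lambda)$, as one sees by splitting it at $m=\sqrt\lambda$. Lemma 1.1 completes the proof. □

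**Proof of Corollary 2:** View the ones as points of a grid with $\alpha=2$ and $\rho=w=1$, where $V_1$ is the set of rows and $V_2$ is the set of columns. Then $K(m)=\sqrt m$. In a bundle with $p=1$, the support of each nonzero row is one class of a partition of the columns, so the bundle is a blocky matrix. The case $p=2$ is symmetric. Remove the bundles given by Lemma 1.6 one at a time, and count them as in (8). □

### A.2. The Explicit Bound

**Theorem 2 (restated).** *Every ground truth with at most $\lambda$ true tuples is separated by a model with $w=2$ and $d\le4(1+1/\alpha)\lambda^{\alpha/(\alpha+1)}$.*

**Proof:** Write each tuple as a word $(t_0,t_1,\dots,t_\alpha)$, where $t_0$ is the relation and unused positions hold a blank symbol. Give the entities, the relations, and the blank distinct positive integers $\mathrm{id}(\cdot)$, all smaller than an integer $B$. Then $\mathrm{code}(t)=\sum_{i=0}^\alpha B^i\,\mathrm{id}(t_i)$ is positive and injective.

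Among any $m\ge1$ tuples, some coordinate $p\in\{0,\dots,\alpha\}$ takes at least $m^{1/(\alpha+1)}$ values. Form a set $F$ by choosing one tuple for each of these values. For a symbol $y$, let $\mathrm{ptr}(y)$ be the code of the tuple of $F$ that has $y$ in coordinate $p$, or 0 if there is none. The function

$$
z(t)=2\bigl(\mathrm{code}(t)-\mathrm{ptr}(t_p)\bigr)
$$

vanishes on $F$ and has absolute value at least 2 elsewhere. It is a window input for the embedding $\mathbf x=(\mathrm{id}(x),\mathrm{ptr}(x))$, because the terms involving the relation or a blank depend only on $r$ and go into the bias. So $F$ is a slab.

The weighting used for (8) partitions a nonempty $\tau$ into at most

$$
\sum_{m=1}^\lambda m^{-1/(\alpha+1)}\le\int_0^\lambda x^{-1/(\alpha+1)}\,dx=(1+1/\alpha)\lambda^{\alpha/(\alpha+1)}
$$

slabs. One slab suffices if $\tau$ is empty. By Lemma 1.1, each slab costs two windows of size 2. □

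### A.3. Lower Bounds for ReAlE

We use the following result of Warren (1968, Theorem 3).

> Let $P_1,\dots,P_\nu$ be real polynomials of degree at most $D\ge1$ in $W\le\nu$ variables. At the points where none of them vanishes, they take at most $(4eD\nu/W)^W$ sign vectors.

The same bound holds for the number of *patterns* $\{i:P_i(x)>0\}$ as $x$ ranges over all of $\mathbb R^W$. To see this, pick one point for each pattern, and subtract from every polynomial a positive constant smaller than all positive values at these points. If $\nu<W$, there are at most $2^W$ patterns. So, for every $\nu\ge1$, the number of patterns is at most

$$
(4eD\nu)^W. \tag{9}
$$

**Theorem 3 (restated).** *Some ground truth with one relation and at most $\lambda$ true tuples requires $n_w=\Omega(\lambda^{1-1/\alpha}/\log\lambda)$, for every window size and margin.*

**Proof:** Take one relation of arity $\alpha$ and $n=\lfloor\lambda^{1/\alpha}\rfloor$ entities. There are $M=n^\alpha\le\lambda$ tuples. Suppose that each of the $2^M$ ground truths is separated by a model with at most $h$ windows. We must show that $h=\Omega(\lambda^{1-1/\alpha}/\log\lambda)$, so we may assume $h\le\lambda$.

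For a given model, put $y_{j,i,x}=\exp(-\langle\mathbf r^j_i,\mathbf x^j\rangle-b^j_r/\alpha)$. Whatever the window size,

$$
\phi(t)=\frac1{n_w}\sum_j\frac1{1+\prod_{i=1}^\alpha y_{j,i,x_i}} .
$$

The denominators are positive. After clearing them, $\phi(t)>\vartheta$ becomes a polynomial inequality of degree at most $\alpha h+1$. Its variables are $\vartheta$ and the $y_{j,i,x}$, at most $\alpha nh+1$ in all. Applying (9) for each $n_w\le h$ gives

$$
2^M\le h\,\bigl(4e(\alpha h+1)M\bigr)^{\alpha nh+1}.
$$

Thus $M=O(nh\log\lambda)$. Since $M/n=\Omega(\lambda^{1-1/\alpha})$, the claim follows. □

The remaining two theorems use $g=\lfloor(w^*)^\alpha\rfloor\le\rho$ relations of arity $\alpha$ and $n=\lfloor(\lambda/g)^{1/\alpha}\rfloor$ entities. Since $g^{\alpha+1}\le\lambda$, we have $g\le n$. The total number $M=gn^\alpha$ of tuples satisfies

$$
M\le\lambda,\qquad M/n=\Omega(w^*\lambda^{1-1/\alpha}). \tag{10}
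$$

**Theorem 4 (restated).** *For $0<\gamma\le1$, some ground truth with at most $\rho$ relations and at most $\lambda$ true tuples requires $d=\Omega\bigl(w^*\lambda^{1-1/\alpha}/(\log\lambda+\log\log(4/\gamma))\bigr)$ for separation with margin $\gamma$.*

**Proof:** We first replace the sigmoid with a piecewise rational function. Let $U=\ln(4/\gamma)$ and $k=\lceil e^2U\rceil$. Let $Q$ be the Taylor polynomial of $e^{-z}$ at 0 of degree $k-1$. For $|z|\le U$,

$$
|Q(z)-e^{-z}|\le e^U\frac{U^k}{k!}\le e^U\Bigl(\frac{eU}k\Bigr)^k\le e^{U-k}\le e^{-6U}\le\gamma/8 .
$$

In particular, $1+Q(z)\ge1/2$ on this interval. Define

$$
\tilde\sigma(z)=\begin{cases}0,&z\le-U,\\ 1/(1+Q(z)),&-U<z\le U,\\ 1,&z>U.\end{cases}
$$

Then $|\tilde\sigma-\sigma|\le\gamma/4$ on all of $\mathbb R$. Let $\tilde\phi$ be the score (1) computed with $\tilde\sigma$. If a model separates $\tau$ with margin $\gamma$ at threshold $\vartheta$, then $\tau=\{t:\tilde\phi(t)>\vartheta\}$.

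Suppose that each of the $2^M$ ground truths is separated with margin $\gamma$ in dimension at most $h$. As before, we may assume $h\le\lambda$. Fix one of the at most $h^2$ pairs $(w,n_w)$ with $wn_w\le h$. The model parameters and $\vartheta$ make up at most $W=nh+g(\alpha+1)h+1=O(nh)$ real variables.

Each $z_j(t)$ is a polynomial of degree at most 2 in these variables. By (9), the $2Mn_w$ polynomials $z_j(t)\pm U$ have at most $(16eMh)^W$ patterns. Such a pattern determines which piece of $\tilde\sigma$ applies to each $z_j(t)$.

Within one pattern, clearing the positive denominators turns $\tilde\phi(t)>\vartheta$ into a polynomial inequality of degree at most $2kh+1$. A second application of (9) gives

$$
2^M\le h^2\,(16eMh)^W\,\bigl(4e(2kh+1)M\bigr)^W .
$$

Hence $M=O(nh(\log\lambda+\log k))$. Since $\log k=O(\log\log(4/\gamma))$, the claim follows from (10). □

### A.4. Lower Bound for HypE

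**Theorem 5 (restated).** *Some ground truth with at most $\rho$ relations and at most $\lambda$ true tuples requires $d=\Omega(w^*\lambda^{1-1/\alpha})$ in every multilinear model.*

**Proof:** Use the relations and entities of (10). Suppose that all $2^M$ ground truths are separated by multilinear models of dimension at most $h$. Padding with zeros, we may take the dimension to be exactly $h$.

Treat $\vartheta$ and all entries of the vectors $\mathbf r$ and $\mathbf f(x,i)$ as independent variables. There are $W=(g+\alpha n)h+1=O(nh)$ of them, and each score minus $\vartheta$ is a polynomial of degree $\alpha+1$. Either $M<W$, or Warren's theorem gives

$$
2^{M/W}\le4e(\alpha+1)\,M/W .
$$

In both cases $M=O(W)=O(nh)$, and the claim follows from (10). □
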